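# The Iteration Complexity of ADMM for Oracle Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract—In this paper, we determine how many iterations the alternating direction method of multipliers (ADMM) needs on the Fantope programs behind the oracle sparse PCA estimator of Zhong and Zhao. We consider $n$ Gaussian samples in dimension $d$ with an $s$-sparse principal subspace, where $d\gtrsim n\gtrsim s^2\log d$. In this summary, the rank and eigengap are fixed, the largest eigenvalue is one, and the trace is of order $d$. The ADMM parameter $\rho$ is constant within each run. When the relevant and irrelevant variables are uncorrelated, we prove that the existing stopping rule needs $\Omega(d/(\varepsilon\sqrt n))$ iterations for every $\rho$, so its known bound is tight up to $\sqrt{\log d}$. The estimate, however, becomes accurate much earlier. For every covariance in our regime, the subspace loss of the averaged iterate is of exact order $\min\{1,(\rho+d/\rho)/t\}$ until it reaches the statistical error. Constant accuracy therefore costs $\Theta(\sqrt d)$ iterations, against the previous bound $O(d\sqrt{\log d/n})$. Two examples show that the exponent $1/2$ persists if the multiplier is initialized by thresholding, or if the output is rounded to a projector. Finally, under the penalty and signal conditions of Zhong and Zhao, a warm-started variant attains their oracle rate in $O(\sqrt{dn}/s)$ iterations in total, whereas their algorithm can need $\Omega(d\sqrt n)$.**

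**Index Terms—Sparse principal component analysis, Fantope, ADMM, iteration complexity, lower bounds.**

## I. Introduction

Principal component analysis (PCA) summarizes a random vector in $\mathbb R^d$ by the leading eigenspace of its covariance matrix. When $d$ exceeds the sample size $n$, the sample eigenspace can be inconsistent [2]. Sparse PCA (SPCA) restores consistency by assuming that the eigenspace involves only $s$ variables.

A semidefinite relaxation of SPCA was introduced in [3], and [4] extended it to subspaces by optimizing over the Fantope. It is commonly solved by ADMM [4], [5], at the price of one eigendecomposition per iteration. Later, [6] showed that $O(d\sqrt{\log d/n})$ iterations give constant accuracy. The recent paper [7] reports this as the fastest known end-to-end implementation of the semidefinite approach for general covariances. To remove the bias of the $\ell_1$ penalty, [8] used non-convex penalties. Zhong and Zhao [1] reached the oracle rate $s/\sqrt n$ by solving $O(\log\log d)$ reweighted programs. They stop each ADMM run when an optimality metric falls below $\varepsilon\asymp1/n$, and prove that this takes $O(d\sqrt{\log d/n}/\varepsilon)$ iterations.

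However, these iteration counts are only upper bounds. Lower bounds for ADMM, such as [9], [10], use specially designed convex programs and do not address the dimension dependence of SPCA.

In this paper, we settle this dependence for Gaussian data with $d\gtrsim n\gtrsim s^2\log d$ and a parameter $\rho$ that is constant within each run. Table I lists the results.

**TABLE I:** ADMM iterations with the best $\rho$ (Assumption 1, fixed rank and eigengap, trace of order $d$, $\lambda\asymp\sqrt{\log d/n}$, small $\varepsilon$).

| Goal | Earlier upper bound | This paper |
|---|---|---|
| Optimality metric at most $\varepsilon$ | $d\sqrt{\log d/n}/\varepsilon$ [1] | $\Omega(d/(\varepsilon\sqrt n))$ for block-diagonal covariances |
| Subspace loss at most $\varepsilon$, for $\varepsilon\gtrsim s^2\log d/n$ | $d\sqrt{\log d/n}/\varepsilon$ [1], [6] | $\Theta(\sqrt d/\varepsilon)$ for every covariance |
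| Oracle rate, all stages (Assumption 2) | $d\sqrt{n\log d}\,\log\log d$ [1] | $O(\sqrt{dn}/s)$ with warm starts |

Theoretically, the main step is a description of the ADMM trajectory. The multiplier has to cancel the sampling noise, and earlier analyses pay for the squared Frobenius norm of that noise, which is about $d^2/n$. We show that the multiplier travels along a nearly straight line at constant speed. The travel time is then governed by the trace of the sample covariance, which is about $d$.

Our lower bounds concern ADMM. They do not apply to other solvers, such as the gradient method of [11] or the combinatorial method of [7], which estimates a single component in $O(nd^2)$ time.

## II. Row-sparse Principal Subspace Estimation

### A. Problem Setting

Let $\Sigma$ have eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d$, where the normalization only fixes the scale. Put $\delta:=\lambda_r-\lambda_{r+1}>0$ and $D:=\operatorname{tr}\Sigma\le d$. The projector $\Pi^*$ onto the leading $r$-dimensional eigenspace has support $\mathcal S^*$, and its non-zero rows form a set $J$ of size $s$. Given samples $x_1,\dots,x_n$, let $S:=\frac1n\sum_ix_ix_i^\top$ and $W:=S-\Sigma$.

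The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $\|\cdot\|_2$ is the operator norm. The matrix $A_{\mathcal E}$ agrees with $A$ on $\mathcal E$ and vanishes on the complement $\overline{\mathcal E}$. The letters $C,c$ denote positive absolute constants that may change between lines. They do not depend on the constant $C_0$ below, which is chosen last.

**Assumption 1.** *The samples are i.i.d. $N(0,\Sigma)$. For a sufficiently large absolute constant $C_0$, the trace and the regularization parameter $\lambda$ satisfy*
$$D\ge C_0n,\qquad C_0\sqrt{\frac{\log d}{n}}\le\lambda\le\frac{\delta}{C_0s}.$$

In particular, $n\ge C_0^4s^2\log d$.

Estimates lie in the Fantope $\mathcal F:=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=r\}$. We use the subspace loss $\ell(\Pi):=r-\langle\Pi^*,\Pi\rangle\in[0,r]$, which equals $\frac12\|\Pi-\Pi^*\|_F^2$ when $\Pi$ is a projector. For all $\Pi\in\mathcal F$,
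$$\frac{\ell(\Pi)^2}{r}\le\|\Pi-\Pi^*\|_F^2\le2\ell(\Pi),\qquad \langle\Sigma,\Pi^*-\Pi\rangle\ge\delta\,\ell(\Pi).\tag{1}$$
The first two inequalities follow from Cauchy–Schwarz and $\|\Pi\|_F^2\le r$. The last is the curvature bound of [4]. It follows by expanding in an eigenbasis, and holds for any symmetric matrix with its own leading projector and eigengap.

### B. The Multistage Estimator

Each stage of [1] solves
$$\underset{\Pi\in\mathcal F}{\text{maximize}}\quad f(\Pi):=\langle S,\Pi\rangle-\|\Lambda\odot\Pi\|_1,\tag{2}$$
where $\Lambda$ is symmetric with entries in $[0,\lambda]$. Stage $k$ uses $\Lambda_{ij}=p_\lambda'(|\widetilde\Pi^{k-1}_{ij}|)$, where $p_\lambda$ is a folded concave penalty, $\widetilde\Pi^{k-1}$ is the previous output, and $\widetilde\Pi^0=0$.

We call $\Lambda$ *admissible* if $\Lambda_{ij}\ge\lambda/2$ outside a symmetric set $\mathcal E\supseteq\mathcal S^*$ with $|\mathcal E|\le2s^2$. The uniform weights $\Lambda_{ij}=\lambda$ of [4], [6] are admissible. Under the hypotheses of [1, Lemma 4], so are the weights of all later stages. The statistical error of a stage is measured by
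$$\xi:=\|W_{\mathcal E}\|_F+\|\Lambda_{\mathcal S^*}\|_F.$$

The next assumption is needed only for Theorem 3. It collects the penalty and signal conditions of [1], with the constant used in the proofs there.

**Assumption 2.** *Let $\gamma:=(2+\sqrt2)/\delta$. The function $p'_\lambda:[0,\infty)\to[0,\lambda]$ is non-increasing, with $p'_\lambda(0)=\lambda$, $p'_\lambda(\gamma\lambda)\ge\lambda/2$, and $p'_\lambda(\alpha\lambda)=0$ for some $\alpha$. Moreover, $\min_{(i,j)\in\mathcal S^*}|\Pi^*_{ij}|\ge(\alpha+\gamma)\lambda$.*

## III. Algorithm

### A. ADMM for Problem (2)

Let $\mathcal B:=\{U=U^\top:|U_{ij}|\le\Lambda_{ij}\}$, and let $\operatorname{clip}$ be the Euclidean projection onto $\mathcal B$. Writing $U$ for the negative of the multiplier in [1, Algorithm 2], the iteration is
$$\begin{aligned}\Pi^{t+1}&=\operatorname{Proj}_{\mathcal F}\big(\Psi^t+(S-U^t)/\rho\big),\\ U^{t+1}&=\operatorname{clip}(U^t+\rho\Pi^{t+1}),\\ \rho\Psi^{t+1}&=U^t+\rho\Pi^{t+1}-U^{t+1}.\end{aligned}\tag{3}$$
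A bar denotes the average over iterations $1,\dots,t$, and the output is $\bar\Pi^t$. Both [1] and [6] use the *cold start* $\Psi^0=U^0=0$. In [1], the run stops once $\omega^t\le\varepsilon$, where
$$\omega^t:=\sum_{i=1}^r\lambda_i(S-\bar U^t)-\langle S,\bar\Pi^t\rangle+\|\Lambda\odot\bar\Psi^t\|_1+\|\Lambda\odot(\bar\Pi^t-\bar\Psi^t)\|_1 .$$
Proposition 1 of [1] states that
$$\omega^t\le\frac1{2t}\Big(\rho r+\frac{\lambda^2d^2}{\rho}\Big),\tag{4}$$
which leads to the choice $\rho=\lambda d/\sqrt r$.

### B. A Warm-started Variant

The following variant keeps the weights of [1] and the iteration (3). It changes the starting point, the parameter $\rho$, and the stopping rule.

**Algorithm 1.** Given $\eta\in(0,\sqrt r)$, let $K$ be the least integer with $0.9^K\sqrt r\le\eta$, and set $\widetilde\Pi^0=0$. For $k=1,\dots,K$:

1. Set $\Lambda_{ij}=p'_\lambda(|\widetilde\Pi^{k-1}_{ij}|)$, $\Psi^0=\widetilde\Pi^{k-1}$, and $U^0=\operatorname{clip}(S)$.
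2. Run (3) with $\rho_k=0.9^{-k}\sqrt{D/r}$ for $t_k=\lceil3200\rho_k/\delta\rceil$ iterations.
3. Set $\widetilde\Pi^k=\bar\Pi^{t_k}$.

We have not optimized the numerical constants.

## IV. Theoretical Results

### A. Computational Analysis

We first show that (4) leaves almost no room for improvement.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\Sigma_{ij}=0$ for $i\in J$, $j\notin J$. Use uniform weights and the cold start. With probability at least $1-1/d$, for all $\rho>0$ and $t\ge1$,*
$$\omega^t\ \ge\ \max_{\mathcal F}f-f(\bar\Pi^t)\ \ge\ c\delta\min\Big\{r,\ \frac1t\Big(\rho r+\frac{D^2}{n\rho}\Big)\Big\}.$$

The block condition holds, for example, in the spiked covariance model. For $\varepsilon<c\delta r$, the first stage of [1] thus takes at least $c\delta D\sqrt{r/n}/\varepsilon$ iterations, even if $\rho$ is tuned on the data. When $D\asymp d$, $\delta\asymp1$, and $\lambda\asymp\sqrt{\log d/n}$, this matches the count given by (4) up to $\sqrt{\log d}$. At $\rho=\lambda d/\sqrt r$, the two bounds match up to a constant. The middle term shows that no other certificate for the objective value of $\bar\Pi^t$ can avoid this lower bound.

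### B. Statistical Analysis

Our main result shows that the loss decreases on a different time scale. It needs no block structure.

**Theorem 2.** *Suppose that Assumption 1 holds, and use the cold start. With probability at least $1-1/d$, for all admissible $\Lambda$, all $\rho>0$, and all $t\ge1$, we have $\xi\le\sqrt2s\lambda$ and*
$$\min\Big\{\frac r2,\ \frac ct\Big(\rho r+\frac D\rho\Big)\Big\}\ \le\ \ell(\bar\Pi^t)\ \le\ \underbrace{\frac{2\xi^2}{\delta^2}}_{\text{statistical error}}+\underbrace{\frac C{\delta t}\Big(\rho r+\frac D\rho\Big)}_{\text{optimization error}}.\tag{5}$$
*If also $D\ge C_0n^2$, then the individual iterates satisfy $\ell(\Pi^t)\ge r/2$ for all $1\le t\le c(\rho+D/(\rho r))$.*

The best parameter is therefore $\rho\asymp\sqrt{D/r}$. For $8s^2\lambda^2/\delta^2\le\varepsilon<r/2$, reaching $\ell(\bar\Pi^t)\le\varepsilon$ with the best $\rho$ takes between $c\sqrt{Dr}/\varepsilon$ and $C\sqrt{Dr}/(\delta\varepsilon)$ iterations.

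By (1), the upper bound gives
$$\|\bar\Pi^t-\Pi^*\|_F\le\frac{2\xi}\delta+\sqrt{\frac{2\varepsilon}\delta}\qquad\text{for }t\ge \frac{C\sqrt{Dr}}\varepsilon .$$
This is the inequality that [1, Lemma 9] obtains after $\lambda d\sqrt r/\varepsilon$ iterations. Rounding to the nearest projector at most doubles the Frobenius error. Hence, under Assumption 1 with fixed $r$ and $\delta$, changing $\rho$ reduces the initialization stage of [6] to $O(\sqrt d)$ eigendecompositions.

In the other direction, (1) and (5) show that a cold-started run needs $t\ge c\sqrt D/\eta$ to achieve $\|\bar\Pi^t-\Pi^*\|_F\le\eta<\sqrt r/2$, whatever its stopping rule. Up to the factor $1/\delta$, Algorithm 1 completes all of its stages within this budget.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Algorithm 1 performs at most $C\sqrt D/(\delta\eta)$ ADMM iterations in total, and with probability at least $1-1/d$,*
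$$\|\widetilde\Pi^K-\Pi^*\|_F\le\frac{15}\delta\|W_{\mathcal S^*}\|_F+\eta .$$
*For $\eta=s/(\delta\sqrt n)$, it performs at most $C\sqrt{Dn}/s$ iterations, and its error is at most $Cs/(\delta\sqrt n)$ with probability at least $1-1/d-2e^{-s}$.*

For comparison, take $r,\delta$ fixed and $D\asymp d$. On the instances of Theorem 1, the tolerance $\varepsilon\asymp1/n$ of [1] forces $\Omega(d\sqrt n)$ iterations. The looser tolerance $s^2/n$, which also preserves the oracle rate, still forces $\Omega(d\sqrt n/s^2)$.

## V. Two Examples

### A. A Thresholded Start

The term $D/\rho$ in (5) arises from cancelling the noise, so one may hope to remove it by starting at $U^0=\operatorname{clip}(S)$. Then $S-U^0$ is the soft-thresholded sample covariance. It was shown in [7] that covariance thresholding can fail outside the spiked model. We need an instance where it creates order $d$ spurious eigenvalues.

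Let $m$ be the least power of two with $m^3\ge\lambda^{-2}$. Let $H$ be the Sylvester–Hadamard matrix of order $m$, scaled to have entries $\pm m^{-1/2}$. It is symmetric, with $H^2=I$ and $\operatorname{tr}H=0$. Put $H_1=H\otimes I\otimes I$, $H_2=I\otimes H\otimes I$, $H_3=I\otimes I\otimes H$, and
$$\Gamma:=\tfrac29\,(2I+H_1+H_2+H_3-H_1H_2H_3).$$
Let $\Sigma$ be block diagonal. Its first block is any $s\times s$ projector of rank $r$ without zero rows. This is followed by $\lfloor(d-s)/m^3\rfloor$ copies of $\Gamma$, and then by zeros.

**Proposition 4.** *Let $d\ge5C_0n$ and $C_0\sqrt{\log d/n}\le\lambda\le1/(9C_0s)$. Gaussian data with this covariance satisfy Assumption 1 with $\delta=1/9$ and $D\ge d/5$. With probability at least $1-1/d$, both bounds in (5) hold for the start $\Psi^0=0$, $U^0=\operatorname{clip}(S)$, for all admissible $\Lambda$ and all $\rho,t$.*

### B. A Rounded Output

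The weights of [1] are computed from $\bar\Pi^t$ itself, but the final estimate is its leading eigenspace. This eigenspace might become accurate earlier. The next result shows that no bound of the form $d^{a}\operatorname{poly}(n)$ with $a<1/2$ can hold for it.

**Proposition 5.** *Let $r=1$, $s\ge4$, and $u=s^{-1/2}\mathbf 1_J$. Let $\Sigma=uu^\top+\frac12\operatorname{Diag}(\mathbf 1_{J^c})$. Suppose that Assumption 1 holds and $D\ge C_0n^4$, and use uniform weights and the cold start. With probability at least $1-1/d$, for all $\rho>0$ and $1\le t\le c\sqrt d/n$, every leading unit eigenvector $v$ of $\bar\Pi^t$ satisfies $|\langle u,v\rangle|\le1/2$.*

## VI. Conclusion

We have characterized the loss of cold-started, constant-parameter ADMM on high-dimensional Gaussian SPCA, up to constants and the eigengap. The iteration bound of [1] is nearly tight for its optimality metric, while the dimension dependence needed for estimation is $\sqrt d$. We have not proved lower bounds for parameters that vary within a run, nor that Theorem 3 is optimal among warm-started schemes. For the rounded output, a factor $n$ separates our upper and lower bounds.

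## Appendix A: Proof of Main Results

### A. Technical Lemmata

Let $P$ be the projector onto the range of $S$, let $Q$ be the coordinate projector onto $J$, and put $\mu:=D/n$. Since $\operatorname{rank}\Sigma\ge D\ge n$, the rank of $P$ is $n$ almost surely. The following lemmata are proved in Appendix B.

**Lemma 6.** *Under Assumption 1, the matrix $B:=\mu\,\mathbb EP$ satisfies $0\preceq B\preceq3I$ and $\operatorname{tr}B=D$. With probability at least $1-1/d$,*
$$\|W\|_{\max}\le\frac\lambda4,\quad\|\mu P-B\|_{\max}\le\frac\lambda4,\quad\|S-\mu P\|_2\le C\sqrt\mu\le\frac\mu{40},\quad\|PQ\|_2\le\frac14 .$$

We work on this event throughout. It does not depend on $\Lambda$, $\rho$, or $t$. On it, $\mu P\preceq2S$ and $\|QSQ\|_2\le2$. The matrices $\Sigma$, $B$, and $S-\mu P$ all have Frobenius norm at most $C\sqrt D$, the last because its rank is at most $n$. For admissible weights, $\xi\le(1+\sqrt2/4)s\lambda\le\sqrt2s\lambda\le1$.

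**Lemma 7.** *For any start, $\Pi^{t+1}$ maximizes $\langle S-U^{t+1}+\rho(\Psi^t-\Psi^{t+1}),\cdot\rangle$ over $\mathcal F$. For $\Pi'\in\mathcal F$ and $U'\in\mathcal B$, put $\Phi_t:=\rho^2\|\Psi^t-\Pi'\|_F^2+\|U^t-U'\|_F^2$. Then*
$$\Phi_{t+1}\le\Phi_t+2\rho\langle S-U',\Pi^{t+1}-\Pi'\rangle+2\rho\langle U^{t+1}-U',\Pi'\rangle-\rho^2\|\Pi^{t+1}-\Psi^t\|_F^2,\tag{6}$$
$$\rho^2\|\Psi^{t+1}\|_F^2+\|U^{t+1}-U'\|_F^2\le\rho^2\|\Psi^t\|_F^2+\|U^t+\rho\Pi'-U'\|_F^2+2\rho\langle S-U',\Pi^{t+1}-\Pi'\rangle.\tag{7}$$

Inequality (6) is the standard one-step estimate behind [1], [6], [12]. Its consequence (7) is suited to a comparison point that moves by $\rho\Pi'$ in each step.

**Lemma 8.** *Let $\Lambda_{ij}\ge\lambda/2$ outside a symmetric set $\mathcal E\supseteq\mathcal S^*$ of any size. Then $U^\circ:=\Lambda\odot\operatorname{sgn}(\Pi^*)+W_{\overline{\mathcal E}}$ lies in $\mathcal B$ and satisfies $\|U^\circ-W\|_F\le\xi$. For any start and $0\le t_0<t$,*
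$$\sum_{i=t_0+1}^t\ell(\Pi^i)\le\frac{\rho^2\|\Psi^{t_0}-\Pi^*\|_F^2+\|U^{t_0}-U^\circ\|_F^2}{\rho\delta}+\frac{2t\xi^2}{\delta^2}.\tag{8}$$

**Lemma 9.** *Let $\Psi^0=0$ and $U^0\in\mathcal B$. Let $P_0$ be a projector of rank $N\ge r$, and let $\mu_0>0$. Suppose that*
$$\langle S-U^0,\ rP_0/N-\Pi\rangle\ge\mu_0\big(\langle I-P_0,\Pi\rangle-r/20\big)\quad\text{for all }\Pi\in\mathcal F.\tag{9}$$
*Then $\langle I-P_0,\bar\Pi^t\rangle\le r/4$ for $1\le t\le N\mu_0/(20\rho r)$.*

**Lemma 10.** *Use admissible weights and the cold start. Put $\theta_t:=\rho rt/D$ and $T_0:=\lfloor D/(\rho r)\rfloor$. For $0\le t\le T_0$,*
$$\rho\|\Psi^t\|_F+\|U^t-\theta_t\mu P\|_F\le C\sqrt D .$$

Lemma 9 says that a large, flat leading eigenspace traps the iterates. Lemma 10 describes the straight path of the multiplier. The comparison point $rP/n$ is related to the normalized sample covariance used in [13] as a spurious feasible point. Moving comparison points are familiar from online optimization [14].

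We also use the following observation. Let $g$ be affine and non-negative on $\mathcal F$, so that $t\,g(\bar\Pi^t)$ is non-decreasing in $t$. For real $T\ge1$,
$$g(\bar\Pi^t)\ge a\ \text{ for all }t\le T\quad\Longrightarrow\quad g(\bar\Pi^t)\ge a\min\{1,T/(2t)\}\ \text{ for all }t.\tag{10}$$

### B. Proof of Theorem 2

We have $(1-\theta_{T_0})\mu\|P\|_F\le\rho r/\sqrt n$ and $\|\mu P-W\|_F\le C\sqrt D$. Hence Lemma 10 gives
$$\max_{t\le T_0}\rho\|\Psi^t\|_F\le C\sqrt D,\qquad\|U^{T_0}-W\|_F\le C\sqrt D+\rho r/\sqrt n.\tag{11}$$

*Upper bound.* The first $T_0$ iterates have total loss at most $rT_0\le D/\rho$. For the others, apply (8) with $t_0=T_0$. By (11) and $r\le n$, its numerator is at most $C(D+\rho^2r)$. Since $\ell$ is affine, dividing by $t$ proves the upper bound.

*Lower bound.* We show that
$$\ell(\bar\Pi^t)\ge r/2\quad\text{for }t\le T_1:=c\big(\rho+D/(\rho r)\big).\tag{12}$$
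Since $T_1\ge2c\sqrt{D/r}\ge1$, the lower bound then follows from (10). Let $C_1$ be a large absolute constant.

Suppose first that $\rho^2r\ge C_1D$, so that $\rho\ge1$ and $T_1\le2c\rho$. Apply (6) from time $T_0$ onward with $\Pi'=rI/d$ and $U'=W_{\overline{\mathcal E}}$. Since $\|S-U'\|_2\le2$ and $\|U^{t+1}-U'\|_{\max}\le1$, each step increases $\Phi_t$ by at most $10\rho r$. By (11), $\Phi_{T_0}\le C(D+\rho^2r^2/n)$. Together with (11) for earlier times, this yields
$$\|\Psi^t\|_F^2\le C\Big(\frac D{\rho^2}+\frac{r^2}n+\frac{rt}\rho\Big)\le\frac r{16}\qquad(t\le T_1).$$
Now use $\Pi^t=\Psi^t+(U^t-U^{t-1})/\rho$ and $\|\Pi^*\|_1\le s\sqrt r$. We obtain
$$\langle\Pi^*,\Pi^t\rangle\le\frac r4+\frac{2\lambda s\sqrt r}\rho\le\frac r2 .$$
This proves (12), and the same bound for each individual iterate.

Suppose next that $\rho^2r<C_1D$. For small $c$, we have $T_1\le D/(20\rho r)$. Since $\|S-\mu P\|_2\le\mu/40$, condition (9) holds with $(P_0,N,\mu_0)=(P,n,\mu)$. Therefore
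$$\langle P,\bar\Pi^t\rangle\ge3r/4\qquad\text{for }t\le D/(20\rho r).\tag{13}$$
Note that (13) is valid for every $\rho$. The sum of two projectors satisfies $\|P+\Pi^*\|_2\le1+\|P\Pi^*\|_2\le5/4$. Hence $\langle\Pi^*,\bar\Pi^t\rangle\le5r/4-3r/4=r/2$, which proves (12).

*Individual iterates.* Let $1\le t\le D/(2\rho r)$. By Lemmas 7 and 10, $\Pi^t$ maximizes $\langle Y,\cdot\rangle$ over $\mathcal F$ for a matrix $Y$ with $\|Y-(1-\theta_t)\mu P\|_F\le C\sqrt D$. Comparing $\Pi^t$ with $rP/n$ and using $\theta_t\le1/2$ gives
$$\langle I-P,\Pi^t\rangle\le Cn\sqrt{r/D}.\tag{14}$$
If $D\ge C_0n^2$, this is at most $r/4$. The argument after (13) then gives $\ell(\Pi^t)\ge r/2$ in the second case as well. ∎

### C. Proof of Theorem 1

Since $\bar U^t\in\mathcal B$,
$$\sum_{i\le r}\lambda_i(S-\bar U^t)=\max_{\Pi\in\mathcal F}\langle S-\bar U^t,\Pi\rangle\ge\max_{\mathcal F}f.$$
The triangle inequality for $\|\cdot\|_1$ now gives the first inequality.

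For the second, we build a primal-dual witness as in [15]. Let $(\hat\Pi,\hat U)$ be a saddle point of $\langle S-U,\Pi\rangle$ over the members of $\mathcal F$ and $\mathcal B$ supported on $J\times J$. Let $\mathcal O$ be the complement of $J\times J$, and set $U^*=\hat U+W_{\mathcal O}$.

Then $S-U^*=\Sigma+E$, where $E$ is supported on $J\times J$ and $\|E\|_F\le2s\lambda\le\delta/8$. This matrix is block diagonal. Its $r$ leading eigenvalues belong to the block $J$, and its eigengap is at least $\delta/2$. Thus $\hat\Pi$ is its leading projector, and $f(\hat\Pi)=\langle S-U^*,\hat\Pi\rangle$. By (1),
$$\tfrac\delta2\|\hat\Pi-\Pi^*\|_F^2\le\langle E,\hat\Pi-\Pi^*\rangle,$$
so $\|\hat\Pi-\Pi^*\|_F\le1/4$.

Put $\hat\ell(\Pi)=r-\langle\hat\Pi,\Pi\rangle$. Applying the curvature bound to $S-U^*$ gives, for $\Pi\in\mathcal F$,
$$f(\hat\Pi)-f(\Pi)=\langle S-U^*,\hat\Pi-\Pi\rangle+\lambda\|\Pi\|_1-\langle U^*,\Pi\rangle\ge\frac\delta2\hat\ell(\Pi)+\frac{3\lambda}4\|\Pi_{\mathcal O}\|_1 .$$
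Put $h(\Pi)=\langle(I-Q)S(I-Q),\Pi\rangle$. Since $\Sigma\preceq I$ and $I-Q\preceq I-\hat\Pi$, we have $h(\Pi)\le\hat\ell(\Pi)+\frac\lambda4\|\Pi_{\mathcal O}\|_1$. Consequently,
$$\max_{\mathcal F}f-f(\Pi)\ge\frac\delta4\big(\hat\ell(\Pi)+h(\Pi)\big).$$
Both $\hat\ell$ and $h$ are affine and non-negative on $\mathcal F$. We bound them in turn.

For $t\le T_1$, (12) gives $\hat\ell(\bar\Pi^t)\ge r/2-\sqrt r/4\ge r/4$. By (10), $\hat\ell(\bar\Pi^t)\ge c\min\{r,\rho r/t\}$ for all $t$.

Let $T_2=D/(20\rho r)$. If $T_2<1$, then $D^2/(n\rho)\le400\rho r^2/n\le\rho r$, and the proof is complete. Otherwise, (13) and $\mu P\preceq2S$ give $\langle S,\bar\Pi^t\rangle\ge3\mu r/8$ for $t\le T_2$. Since $S\preceq2QSQ+2(I-Q)S(I-Q)$,
$$h(\bar\Pi^t)\ge3\mu r/16-2r\ge\mu r/8\qquad(t\le T_2).$$
By (10), $h(\bar\Pi^t)\ge c\min\{r,D^2/(n\rho t)\}$ for all $t$. Adding the two bounds finishes the proof. ∎

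### D. Proof of Theorem 3

Write $e_k=\|\widetilde\Pi^k-\Pi^*\|_F$ and $w=\|W_{\mathcal S^*}\|_F$. At stage $k\ge1$, take
$$\mathcal E=\mathcal S^*\cup\{(i,j):|\widetilde\Pi^{k-1}_{ij}|>\gamma\lambda\}.$$
Outside $\mathcal E$, the weights are at least $\lambda/2$.

We bound $\xi$ by the counting argument of [1], [16]. Every entry in $\mathcal E\setminus\mathcal S^*$ has error greater than $\gamma\lambda$ in $\widetilde\Pi^{k-1}$. So does every entry in $\mathcal S^*$ with positive weight. There are at most $e_{k-1}^2/(\gamma\lambda)^2$ such entries, and hence $\xi\le w+5e_{k-1}/(4\gamma)$. In particular,
$$2\xi/\delta\le2w/\delta+\tfrac34e_{k-1},\qquad\xi\le w+e_{k-1}.$$

Since clipping is non-expansive and $U^\circ\in\mathcal B$, we have $\|U^0-U^\circ\|_F\le\|S-U^\circ\|_F\le\sqrt D+\xi$. Apply (8) with $t_0=0$, then (1) and $\rho_k\ge1$:
$$e_k\le\frac{2\xi}\delta+\frac1{40}\Big(e_{k-1}+\frac{\sqrt D+\xi}{\rho_k}\Big)\le\frac{3w}\delta+0.8\,e_{k-1}+\frac{0.9^k\sqrt r}{40}.$$
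As $e_0=\sqrt r$, induction gives $e_k\le15w/\delta+0.9^k\sqrt r$. The $\rho_k$ grow geometrically and $\rho_K\le\sqrt D/(0.9\eta)$, so $\sum_kt_k\le C\sqrt D/(\delta\eta)$.

Finally, $\|QWQ\|_2\le C\sqrt{s/n}$ with probability at least $1-2e^{-s}$, by the sample covariance bound in dimension $s\le n$ [17, Section 4.7]. On this event, $w\le\|QWQ\|_F\le Cs/\sqrt n$. ∎

### E. Proof of Proposition 4

The matrices $H_1,H_2,H_3$ commute, and each triple of signs occurs as their joint eigenvalue with multiplicity $m^3/8$. The corresponding eigenvalue of $\Gamma$ is $8/9$ if most of the signs are positive, and zero otherwise. Since $m^3\le8\lambda^{-2}\le n$, the copies of $\Gamma$ cover at least $d/2$ coordinates. Thus $\delta=1/9$ and $D\ge2d/9$, so Assumption 1 holds.

Let $\Sigma_0$ be obtained from $\Sigma$ by deleting the term $H_1H_2H_3$ in each copy. Its largest eigenvalue is $10/9$, and all its other eigenvalues are at most one. The leading projector $P_0$ has rank $N\ge d/16$ and satisfies $P_0\Pi^*=0$.

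The deleted entries have magnitude $\frac29m^{-3/2}\le\lambda/4$, so $\|S-\Sigma_0\|_{\max}\le\lambda/2$. Hence $S-U^0-\Sigma_0$ has entries of magnitude at most $3\lambda/2$, and it vanishes outside $\mathcal E\cup\operatorname{supp}\Sigma_0$. Outside $\mathcal E$, this symmetric matrix has at most $3m$ non-zero entries per row. Therefore
$$\|S-U^0-\Sigma_0\|_2\le\tfrac32\lambda(3m+\sqrt2s)\le9\lambda^{1/3}+3s\lambda\le\tfrac1{360}.$$
It follows that (9) holds with $\mu_0=1/9$. Lemma 9 gives $\ell(\bar\Pi^t)\ge3r/4$ for $t\le D/(2880\rho r)$. This replaces the use of (13) in the case $\rho^2r<C_1D$.

The rest of the proof of (5) uses the start only through $U^0\in\mathcal B$ and (11). Here (11) holds with $T_0$ replaced by zero, because $\Psi^0=0$ and
$$\|U^0-W\|_F\le\|\operatorname{clip}(S)-\operatorname{clip}(W)\|_F+\|W_{\mathcal E}\|_F\le\sqrt D+1.\qquad∎$$

### F. Proof of Proposition 5

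Here $d/4\le D\le d$. Fix a large absolute constant $C_2$, and then take $c$ small.

*Case 1: $\rho\le C_2n\sqrt D$.* Then $t\le D/(2\rho)$, and (14) gives $\langle I-P,\bar\Pi^t\rangle\le Cn/\sqrt D\le1/2$. The largest eigenvalue of $\bar\Pi^t$ is therefore at least $1/(2n)$, so $\bar\Pi^t\succeq vv^\top/(2n)$. Hence $\|(I-P)v\|^2\le Cn^2/\sqrt D\le1/16$, and
$$|\langle u,v\rangle|\le\|Pu\|+\|(I-P)v\|\le1/2 .$$

*Case 2: $\rho>C_2n\sqrt D$.* By (3), $M:=\rho t\bar\Pi^t=U^t+\rho\sum_{i\le t}\Psi^i$. We claim that
$$M=\kappa P+\Delta+R,\qquad\kappa=\frac{\min\{\rho t,D\}}n,\qquad\|R\|_F\le Ct\sqrt D,\tag{15}$$
where $\Delta$ is diagonal and $\Delta_{ii}\le\Delta_{jj}$ for $i\in J$, $j\notin J$. For $t\le T_0$, Lemma 10 gives this with $\Delta=0$.

For $t>T_0$, put $V^i=U^i+\rho\Psi^i$. Both $U^i=\operatorname{clip}(V^i)$ and $\rho\Psi^i=V^i-\operatorname{clip}(V^i)$ are non-expansive functions of $V^i$. Moreover, $V^{i+1}=G_S(V^i)$, where
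$$G_S(V):=\operatorname{clip}(V)+\operatorname{Proj}_{\rho\mathcal F}\big(S+V-2\operatorname{clip}(V)\big).$$
This is a Douglas–Rachford map, so it is non-expansive in $V$ [18]. It is also 1-Lipschitz in $S$.

Let $\theta=\theta_{T_0}$ and $\nu=(\rho-(1-\theta)D)/d\ge0$. The projection of $(1-\theta)\mu P$ onto $\rho\mathcal F$ is $(1-\theta)\mu P+\nu I$. Indeed, this matrix is its projection onto the trace hyperplane and is positive semidefinite. Lemma 10 then gives $\|V^{T_0+1}-\mu P-\nu I\|_F\le C\sqrt D$.

Let $W_o$ be the off-diagonal part of $W$, and let $S'$ be $W_o$ plus the diagonal part of $S$. Then $\|S-S'\|_F\le1$ and $\|W_o-\mu P\|_F\le C\sqrt D$. For $y$ in the probability simplex, put
$$V(y)=W_o+\lambda I+\rho\operatorname{Diag}(y).$$
Its clipped part is $W_o+\lambda I$. Direct substitution gives $G_{S'}(V(y))=V(y^+)$, where $y^+$ is the projection of $y+\operatorname{diag}(S)/\rho$ onto the simplex.

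Start this recursion at $y^{T_0+1}=\mathbf 1/d$. Projection onto the simplex preserves the order of coordinates, and $S_{ii}\le S_{jj}$ for $i\in J$, $j\notin J$. So the coordinates of each $y^i$ on $J$ are no larger than those outside $J$. Since $|\nu-\rho/d|\le1$, the two trajectories start within $C\sqrt D$ of each other. Their distance grows by at most one per step. Thus $\|V^i-V(y^i)\|_F\le C\sqrt D$ for $T_0<i\le t$, which proves (15) with $\Delta=\rho\sum_{T_0<i\le t}\operatorname{Diag}(y^i)$.

Our choice of $C_2$ and $c$ ensures $\|R\|_2\le\kappa/8$. Since $n>s$, the range of $P$ contains a unit vector that vanishes on $J$. Testing $M$ on it gives $\lambda_{\max}(M)\ge\max_{i\in J}\Delta_{ii}+7\kappa/8$. The rows $J$ of the eigenvalue equation now yield
$$\tfrac78\kappa\|Qv\|\le\|Q(\kappa P+R)v\|\le\tfrac38\kappa .$$
Hence $|\langle u,v\rangle|\le\|Qv\|\le3/7$. ∎

## Appendix B: Proofs of Technical Lemmata

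*Proof of Lemma 6:* Bernstein's inequality [17, Section 2.8] gives $\mathbb P(|W_{ij}|>z)\le2e^{-cnz^2}$ for $z\le1$. A union bound proves the claim on $W$.

Let $X$ be the $n\times d$ data matrix. For a unit vector $a\in\mathbb R^n$, the variable $a^\top XX^\top a$ is distributed as $\sum_j\lambda_jg_j^2$ with independent standard normal $g_j$. Also $\sum_j\lambda_j^2\le D$. Bernstein's inequality and a $1/4$-net of size $9^n$ give
$$\mathbb P(\|XX^\top-DI\|_2>z)\le2\cdot9^n\exp\big(-c\min\{z^2/D,z\}\big).$$
Taking $z=C\sqrt{Dn}$ proves $\|S-\mu P\|_2\le C\sqrt\mu$ with probability at least $1-2e^{-n}$. Taking $z=D/2$ shows that $XX^\top\succeq\frac D2I$, and hence $\mu P\preceq2S$, with probability at least $1-2e^{-cD}$. Therefore $B\preceq2\Sigma+2\mu e^{-cD}I\preceq3I$. On the events above,
$$\|PQ\|_2^2\le2\|QSQ\|_2/\mu\le2(1+s\lambda)/\mu\le1/16 .$$

It remains to bound the entries of $\mu P-B$. Let $\mathcal A$ be the set of $X$ with $XX^\top\succeq\frac D2I$ and all squared column norms at most $2n$. Then $\mathbb P(X\notin\mathcal A)\le4de^{-cn}$. Write $X^\dagger=X^\top(XX^\top)^{-1}$. For $X,X'\in\mathcal A$ with row-space projectors $P,P'$,
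$$P-P'=X^\dagger(X-X')(I-P')+\big[X'^\dagger(X-X')(I-P)\big]^\top .$$
Each row of $X^\dagger$ and $X'^\dagger$ has norm at most $2\sqrt{2n}/D$. Thus $X\mapsto\mu P_{ij}$ is $6/\sqrt n$-Lipschitz on $\mathcal A$, where it is also bounded by $4$ in absolute value.

Extend it to a function $\varphi$ on all matrices with the same two bounds. Since $\Sigma\preceq I$, Gaussian concentration for Lipschitz functions [17, Section 5.2] gives
$$\mathbb P(|\varphi-\mathbb E\varphi|>\lambda/8)\le2e^{-cn\lambda^2}.$$
Moreover, $|\mathbb E\varphi-B_{ij}|\le(4+\mu)\,4de^{-cn}\le\lambda/8$, because $n\ge C_0^4\log d$. A union bound over $(i,j)$ completes the proof. For large $C_0$, all failure probabilities sum to at most $1/d$. ∎

*Proof of Lemma 7:* Omit the index $t$, and write $+$ for $t+1$. The optimality condition of the first projection in (3) says that $\Pi^+$ maximizes $\langle Y,\cdot\rangle$ over $\mathcal F$, where
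$$Y=S-U+\rho(\Psi-\Pi^+)=S-U^++\rho(\Psi-\Psi^+).$$
The second projection gives $\langle U^+-U',\Psi^+\rangle\ge0$. Adding this to $\langle Y,\Pi^+-\Pi'\rangle\ge0$ yields
$$0\le\langle S-U',\Pi^+-\Pi'\rangle+\langle U^+-U',\Pi'\rangle+\langle U'-U^+,\Pi^+-\Psi^+\rangle+\rho\langle\Psi-\Psi^+,\Pi^+-\Pi'\rangle .$$
Multiply by $2\rho$ and use $\rho(\Pi^+-\Psi^+)=U^+-U$. The last two terms become
$$2\langle U'-U^+,U^+-U\rangle+2\rho^2\langle\Psi-\Psi^+,\Psi^+-\Pi'\rangle+2\rho\langle\Psi-\Psi^+,U^+-U\rangle .$$
This equals $\Phi_t-\Phi_{t+1}-\|U^+-U+\rho(\Psi^+-\Psi)\|_F^2$, and the matrix in the last norm is $\rho(\Pi^+-\Psi)$. This proves (6).

For (7), expand $\|\Psi^+-\Pi'\|_F^2$ and $\|\Psi-\Pi'\|_F^2$ in (6), and substitute $U^++\rho\Psi^+=U+\rho\Pi^+$. Then use
$$2\langle\Pi^+-\Psi,\Pi'\rangle-\|\Pi^+-\Psi\|_F^2\le\|\Pi'\|_F^2.\qquad∎$$

*Proof of Lemma 8:* The first two claims follow from $\|W\|_{\max}\le\lambda/4$ and the definition of $\xi$. Every $U\in\mathcal B$ satisfies $\langle U-U^\circ,\Pi^*\rangle\le0$. By (1), every $\Pi\in\mathcal F$ satisfies
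$$\langle S-U^\circ,\Pi-\Pi^*\rangle\le-\delta\ell(\Pi)+\xi\sqrt{2\ell(\Pi)}\le-\frac\delta2\ell(\Pi)+\frac{\xi^2}\delta .$$
Thus (6) with $(\Pi',U')=(\Pi^*,U^\circ)$ gives $\rho\delta\,\ell(\Pi^{i+1})\le\Phi_i-\Phi_{i+1}+2\rho\xi^2/\delta$. Summing over $i$ proves (8). ∎

*Proof of Lemma 9:* Fix $t$ in the stated range. Put $\Pi'=rP_0/N$, $b=\sqrt{\rho\mu_0rt/20}$, and $L=\max_{i\le t}\|U^i-U^0\|_F$. The restriction on $t$ gives $\rho t\|\Pi'\|_F\le b$. Sum (6) over the first $j\le t$ steps with $U'=U^0$, and use (9):
$$\|U^j-U^0\|_F^2+2\rho\mu_0\sum_{i\le j}\langle I-P_0,\Pi^i\rangle\le\rho^2\|\Pi'\|_F^2+\frac{\rho\mu_0rt}{10}+2\rho t\|\Pi'\|_FL\le3b^2+2bL .$$
Hence $L^2\le3b^2+2bL$, that is, $L\le3b$. Taking $j=t$ gives $2\rho\mu_0t\langle I-P_0,\bar\Pi^t\rangle\le9b^2$. Therefore $\langle I-P_0,\bar\Pi^t\rangle\le9r/40$. ∎

*Proof of Lemma 10:* Put $W'=\mu P-B$ and $\Pi'=rP/n$, so that $\rho\Pi'=\theta_1\mu P$. For $t\le T_0$, define
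$$U'_t:=\big(W-(1-\theta_t)W'\big)_{\overline{\mathcal E}} .$$
Its entries are at most $\lambda/2$ in magnitude by Lemma 6, so $U'_t\in\mathcal B$. We have
$$S-U'_t=(1-\theta_t)\mu P+R_t,\qquad R_t:=\Sigma+W_{\mathcal E}-(1-\theta_t)(B+W'_{\mathcal E}).$$
Since $W_{\mathcal E}$ and $W'_{\mathcal E}$ have Frobenius norm at most one, $\|R_t\|_2\le C$ and $\|R_t\|_F\le C\sqrt D$. This has three consequences.

1. The point $\Pi'$ maximizes $\langle P,\cdot\rangle$ over $\mathcal F$. Hence $\langle S-U'_t,\Pi-\Pi'\rangle\le Cr$ for all $\Pi\in\mathcal F$.
2. The matrix $U'_t-\theta_t\mu P=(S-\mu P)-R_t$ has Frobenius norm at most $C\sqrt D$.
3. The matrix $U'_t+\rho\Pi'-U'_{t+1}=\theta_1(B+W'_{\mathcal E})$ has Frobenius norm at most $C\theta_1\sqrt D$.

Let $a_t^2=\rho^2\|\Psi^t\|_F^2+\|U^t-U'_t\|_F^2$. By the second fact, $a_0\le C\sqrt D$. For $t<T_0$, apply (7) with $U'=U'_{t+1}$ and use the first and third facts:
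$$a_{t+1}^2\le\big(a_t+C\theta_1\sqrt D\big)^2+C\rho r .$$
By induction, $a_t\le a_0+C\theta_t\sqrt D+\sqrt{C\rho rt}$. This is at most $C\sqrt D$, since $\rho rt\le D$. The second fact now gives the claim. ∎
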